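\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\dv}{div}

\title{Global controllability for some parabolic PDE with a quadratic
gradient term and a variable coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the equation $y_t-\Delta y=a(x,t)\phi(y)|\nabla y|^2+u\chi_\omega$
in a bounded domain, with Dirichlet conditions and a positive $C^2$
coefficient $a$. Under a sign and growth condition on $\phi$ at infinity,
which holds for all polynomials of odd degree with positive leading
coefficient, we prove exact controllability to the trajectories and
approximate controllability, in any time and for bounded $H^1_0$ data of
any size. The Cole-Hopf transformation no longer linearizes the equation:
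it creates a logarithmic drift, which we treat by a Carleman estimate.
For $a\equiv1$ and $\omega$ not dense, we characterize the continuous
functions $\phi$ that give these properties. An example shows that the
sufficient condition known for $a\equiv1$ is not sufficient for variable $a$.
\end{abstract}

\section{Introduction}

This paper is concerned with the controlled parabolic problem
\begin{equation}\label{E1}
\left\{
\begin{array}{rcll}
y_t-\Delta y&=&a(x,t)\,\phi(y)\,|\nabla y|^2+u\chi_\omega
   &\mbox{in } Q_T=\Omega\times(0,T),\\
y&=&0&\mbox{on }\Gamma\times(0,T),\\
y(\cdot,0)&=&y_0&\mbox{in }\Omega .
\end{array}\right.
\end{equation}
Here $\Omega\subset\mathbb R^n$ is a bounded connected open set with $C^2$
boundary $\Gamma$, $T>0$ is arbitrary, and $\chi_\omega$ is the
characteristic function of a nonempty open set $\omega\subset\Omega$.
We always assume that $\phi:\mathbb R\to\mathbb R$ is continuous and that
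\[
a\in C^2(\overline{Q_T}),\qquad 0<a_0\le a\le a_1 .
\]
Initial data belong to $H^1_0(\Omega)\cap L^\infty(\Omega)$, controls belong
to $L^\infty(\omega\times(0,T))$, and solutions are bounded.

We call (\ref{E1}) \emph{exactly controllable to the trajectories} at time
$T$ if, for every $y_0$ and every solution $\hat y$ (with its own initial
datum and control), some control produces a solution with
$y(\cdot,T)=\hat y(\cdot,T)$. The choice $\hat y=0$ defines \emph{null
controllability}. The problem is \emph{approximately controllable} at time
$T$ if, for every $y_0$, the final states $y(\cdot,T)$ form a dense subset
of $L^2(\Omega)$. No smallness of the data is assumed in these definitions.

For equations of the form $y_t-\Delta y=f(y,\nabla y)+u\chi_\omega$ with
$f(0,0)=0$, the results closest to ours are the following.

\begin{itemize}
\item Doubova, Fern\'andez-Cara, Gonz\'alez-Burgos and Zuazua \cite{DFGZ},
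extending \cite{FCZ}, proved null and approximate controllability in any
time when $f$ grows more slowly than
\begin{equation}\label{E2}
|y|\log^{3/2}(1+|y|+|\nabla y|)+|\nabla y|\log^{1/2}(1+|y|+|\nabla y|).
\end{equation}
\item For $f=Ky\log^p(2+|y|)$, which has no gradient term, null
controllability in any time was recently obtained by Le Balc'h \cite{LB}
for $1<p<2$, and by Chorfi, Et-Tahri and Maniar \cite{CEM} for $p=2$.
\item For viscous Hamilton-Jacobi equations, Porretta and Zuazua \cite{PZ}
showed that bounded data can be driven to zero, but only after a waiting
time that depends on their size. See also \cite{LLL} for $f=|\nabla y|^2$.
\item Fern\'andez \cite{F} proved that (\ref{E1}) with $a\equiv1$ is null and
approximately controllable in any time, provided that
\begin{equation}\label{E3}
\Phi(r):=\int_0^r\phi(\sigma)\,d\sigma\quad\mbox{is bounded from below on }
\mathbb R .
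\end{equation}
\end{itemize}

The last result reaches far beyond (\ref{E2}), but it depends on an exact
identity: the Cole-Hopf transformation turns (\ref{E1}) into the heat
equation. This is lost when $a$ depends on $x$. For $\phi(y)=y$, for
example, the transformed unknown $z$ solves an equation with terms of sizes
$|\nabla z|\log|z|$ and $|z|\log^2|z|$, to which none of the above results
applies. The difficulty is real, since controllability can fail under
(\ref{E3}) with $a$ arbitrarily close to $1$ (Theorem \ref{T4}(c)).

Our main result is Theorem \ref{T1}. It gives exact controllability to the
trajectories and approximate controllability in two situations: for every
coefficient $a$, when $\phi$ satisfies the sign and growth condition
{\bf(H2)} below, and for $a\equiv1$, when $e^\Phi$ is integrable neither at
$-\infty$ nor at $+\infty$. The second case is a simple refinement of
\cite{F}, but its hypothesis is also necessary if $\omega$ is not dense in
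$\Omega$. The first case rests on Theorem \ref{T2}, where the exponents
$3/2$ and $1/2$ in (\ref{E2}) are raised to $2$ and $1$ for leading
coefficients that are regular functions of $(x,t)$ and $\log(e+|z|)$.
When $\phi$ is an odd power, Theorem \ref{T3} also allows superlinear
reaction and convection terms.

The idea of freezing the logarithm at the value given by the Carleman
weight, and treating the error as a source, comes from \cite{LB}. That
critical terms can be absorbed by fixing the spatial Carleman parameter
first was observed in \cite{CEM}. What we add to this method is the
treatment of a drift of critical size. The frozen drift has to be kept in
the principal part of the Carleman estimate. Moreover, the error now
contains the gradient, so it does not vanish on the zero set of the
solution and needs a separate estimate near that set.

\section{Internal distributed control}

For a time interval $I$ we use the spaces
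\begin{align*}
W^{1,1}_{2,0}(\Omega\times I)&=L^2(I;H^1_0(\Omega))\cap H^1(I;L^2(\Omega)),\\
W^{2,1}_{2,0}(\Omega\times I)&=L^2(I;H^2(\Omega)\cap H^1_0(\Omega))\cap
H^1(I;L^2(\Omega)).
\end{align*}
As in \cite{F}, a solution of (\ref{E1}) is a function in
$W^{1,1}_{2,0}(Q_T)\cap L^\infty(Q_T)$ that takes the initial value $y_0$
and satisfies the equation in distributions. We work under one of the
following assumptions.

\begin{itemize}
\item[\bf(H1)] $a\equiv1$ and
$\displaystyle\int_{-\infty}^0e^{\Phi(r)}dr=\int_0^{+\infty}e^{\Phi(r)}dr=+\infty$.
\item[\bf(H2)] There are $K,r_0>0$ such that, for $|r|\ge r_0$,
\[
r\phi(r)>0,\qquad \Phi(r)\ge0,\qquad
\big|\log|\phi(r)|\big|\le K\sqrt{\Phi(r)} .
\]
\end{itemize}

Under {\bf(H2)} we have $\Phi(r)\to+\infty$ as $|r|\to\infty$. Indeed, $\Phi$
increases with $|r|$ near each end of $\mathbb R$. If it were bounded there,
$|\phi|$ would be bounded away from zero, which is a contradiction.

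We shall use a Cole-Hopf transformation that depends on $(x,t)$. Put
\[
\varphi_j(x,t,r)=\int_0^r\Phi(\sigma)^j\,e^{a(x,t)\Phi(\sigma)}\,d\sigma
\quad(j=0,1,2),\qquad
\varphi=\varphi_0,\qquad \varphi'=\partial_r\varphi=e^{a\Phi}.
\]
Under either assumption, $\varphi(x,t,\cdot)$ is an increasing bijection of
$\mathbb R$. Both $\varphi$ and its inverse $\varphi^{-1}$ with respect to
$r$ are $C^2$ on $\overline{Q_T}\times\mathbb R$. If $y$ solves (\ref{E1})
and $z=\varphi(x,t,y)$, then
\begin{gather*}
z_t=\varphi'y_t+\varphi_1a_t,\qquad
\nabla z=\varphi'\nabla y+\varphi_1\nabla a,\\
\Delta z=\varphi'\big(\Delta y+a\phi(y)|\nabla y|^2\big)
+2\Phi\,\varphi'\,\nabla a\cdot\nabla y+\varphi_2|\nabla a|^2+\varphi_1\Delta a .
\end{gather*}
The last formula is valid in distributions, because $\Delta y\in L^1(Q_T)$
and $\varphi'(x,t,y)$ is bounded and belongs to $L^2(0,T;H^1(\Omega))$.
Consequently
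\begin{equation}\label{E4}
z_t-\Delta z=F(x,t,z,\nabla z)+v\chi_\omega ,
\end{equation}
where $v=\varphi'u$ and
\begin{equation}\label{E5}
F(x,t,z,\xi)=-2\Phi\,\nabla a\cdot\xi+(2\Phi\varphi_1-\varphi_2)|\nabla a|^2
+(a_t-\Delta a)\varphi_1 .
\end{equation}
In (\ref{E5}), $\Phi$ and $\varphi_j$ are evaluated at
$r=\varphi^{-1}(x,t,z)$.

By a \emph{trajectory} of (\ref{E4}) on a compact interval $I\subset[0,T]$
of positive length we mean a function
$z\in W^{2,1}_{2,0}(\Omega\times I)\cap L^\infty(\Omega\times I)$ that
satisfies (\ref{E4}) for some bounded $v$. For bounded $z$, the function
(\ref{E5}) grows at most linearly in $\xi$. Hence the transform of a
solution has $\Delta z\in L^2(Q_T)$ and is a trajectory. Conversely, if $z$
is a trajectory on $[0,T]$, the chain rule shows that
$y=\varphi^{-1}(x,t,z)$ solves (\ref{E1}) with the bounded control
$u=v/\varphi'$.

To describe the behaviour of $F$ at infinity, we write
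\[
\ell(z)=\log(e+|z|),\qquad \Lambda(z,\xi)=\log(e+|z|+|\xi|),
\]
and introduce the following condition.

\begin{itemize}
\item[\bf(F)] $F$ is continuous on
$\overline{Q_T}\times\mathbb R\times\mathbb R^n$, it is locally Lipschitz in
$(z,\xi)$ uniformly in $(x,t)$, and $F(x,t,0,0)=0$. There are $K>0$ and $C^1$
functions $\beta(x,t,l)\in\mathbb R^n$, $\gamma(x,t,l)\in\mathbb R$ on
$\overline{Q_T}\times[1,\infty)$ such that
\begin{gather}
|\beta|+|\nabla_{x,t}\beta|+l\,|\partial_l\beta|\le Kl,\qquad
|\gamma|+|\nabla_{x,t}\gamma|+l\,|\partial_l\gamma|\le Kl^2,\label{E6}\\
\big|F(x,t,z,\xi)-\beta(x,t,\ell(z))\cdot\xi-\gamma(x,t,\ell(z))\,z\big|
\le K\big(\Lambda^{1/2}|\xi|+\Lambda^{3/2}(1+|z|)\big).\label{E7}
\end{gather}
\end{itemize}

Theorem \ref{T2} in the next section shows that (\ref{E4}) is globally
controllable whenever {\bf(F)} holds. From it we deduce our main result.

\begin{theorem}\label{T1}
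Assume {\bf(H1)} or {\bf(H2)}. Then (\ref{E1}) is exactly controllable to
the trajectories, null controllable and approximately controllable at time
$T$, with controls in $L^\infty(\omega\times(0,T))$.
\end{theorem}

\begin{proof}
We first check that (\ref{E5}) satisfies {\bf(F)}. Under {\bf(H1)} we have
$F=0$, so assume {\bf(H2)}. The regularity of $F$ and the identity
$F(x,t,0,0)=0$ are clear, and (\ref{E7}) only needs checking for large
$|z|$. We consider $r\to+\infty$; the other end is handled by replacing
$\phi(r)$ with $-\phi(-r)$. All estimates are uniform in $(x,t)$.

Write $\Phi=\Phi(r)$. Taking the value of $\Phi$ as the variable of
integration on $[r_0,r]$, we get
\[
\varphi_j=O(1)+\int_{\Phi(r_0)}^{\Phi}\sigma^je^{a\sigma}\Theta(\sigma)\,d\sigma,
\qquad e^{-K\sqrt\sigma}\le\Theta(\sigma)\le e^{K\sqrt\sigma}.
\]
Using the interval $[\Phi-1,\Phi]$ for the lower bound, we find
\[
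C^{-1}e^{a\Phi-K\sqrt\Phi}\le\varphi\le Ce^{a\Phi+K\sqrt\Phi}.
\]
Let $M=(2K+1)/a_0$. For $j\le2$, the term $O(1)$ and the range
$\sigma\le\Phi-M\sqrt\Phi$ contribute to $\varphi_j$ at most
\[
C\Phi^2e^{a\Phi-(K+1)\sqrt\Phi}\le C\Phi^2e^{-\sqrt\Phi}\varphi .
\]
In the remaining range, $\sigma^j=\Phi^j(1+O(\Phi^{-1/2}))$. Hence, with
$z=\varphi(x,t,r)$ and $\ell=\ell(z)$,
\begin{equation}\label{E8}
\Phi=\frac{\ell}{a}\big(1+O(\ell^{-1/2})\big),\qquad
\varphi_j=\Big(\frac{\ell}{a}\Big)^jz\,\big(1+O(\ell^{-1/2})\big)
\qquad\mbox{as }|z|\to\infty .
\end{equation}
Inserting this in (\ref{E5}) gives (\ref{E7}) with
\begin{equation}\label{E9}
\beta=-2l\,\frac{\nabla a}{a},\qquad \gamma=l^2\,\frac{|\nabla a|^2}{a^2},
\end{equation}
and these functions satisfy (\ref{E6}).

Now put $z_0=\varphi(\cdot,0,y_0)\in H^1_0(\Omega)\cap L^\infty(\Omega)$.
Given a solution $\hat y$, apply Theorem \ref{T2}(i) with the target
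$\varphi(x,t,\hat y)$ and transform back. This proves exact controllability
to the trajectories, and in particular null controllability.

For approximate controllability it is enough to consider targets
$y_d\in C_c^\infty(\Omega)$. Theorem \ref{T2}(ii) provides final states that
are bounded in $L^\infty(\Omega)$ and converge to $\varphi(\cdot,T,y_d)$ in
$L^2(\Omega)$. Since $\varphi^{-1}$ is Lipschitz on bounded sets, the
corresponding final states of (\ref{E1}) converge to $y_d$.
\end{proof}

For $a\equiv1$, condition (\ref{E3}) implies {\bf(H1)}, so Theorem \ref{T1}
contains \cite[Theorem 1]{F}. The converse implication is false: for
$\phi(y)=-cy/(1+y^2)$, (\ref{E3}) means $c\le0$, whereas {\bf(H1)} means
$c\le1$.

Condition {\bf(H2)} requires neither symmetry nor differentiability. It
holds for every polynomial of odd degree with positive leading coefficient,
for $|y|^{m-1}y$ with $m>0$, and for $\tanh y$, $\sinh y$, $e^y-1$ and
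$ye^{y^2}$. It fails for $\phi(y)=e^y$, a case that we leave open when $a$
depends on $x$.

\section{Logarithmic drift and potential}

In this section $F$ is any function satisfying {\bf(F)}. We often omit the
variables $(x,t)$. We denote by $\|\cdot\|_p$ the $L^p$ norm on the cylinder
under consideration, and we set
\[
\|z\|_I=\big\|\,|z|+|\nabla z|+|z_t-\Delta z|\,\big\|_{L^\infty(\Omega\times I)} .
\]
Trajectories on adjacent intervals that agree at the common endpoint can be
concatenated. We fix a continuous function $\vartheta:[0,\infty)\to[0,1]$
equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$.

We shall use the following known facts.
\begin{itemize}
\item[(K1)] $W^{2,1}_{2,0}(\Omega\times I)$ is compactly embedded in
$L^2(I;H^1_0(\Omega))$, and the Gagliardo-Nirenberg inequality gives
$\|\nabla z\|_4^2\le C\|z\|_\infty\|z\|_{L^2(I;H^2(\Omega))}$.
\item[(K2)] Let $2\le p<p^*\le\infty$ with $1/p-1/p^*<1/(n+2)$. If
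$z\in W^{2,1}_{2,0}(\Omega\times I)$ vanishes at the initial time, then
$\|\,|z|+|\nabla z|\,\|_{p^*}\le C\|z_t-\Delta z\|_p$
\cite[Ch.~IV, Theorem 9.1 and Ch.~II, Lemma 3.3]{LSU}. In particular, $n+2$
applications lead from the exponent $2$ to the exponent $\infty$.
\item[(K3)] If $\|b\|_\infty,\|c\|_\infty\le L$ and $w_0\in L^2(\Omega)$,
there is a control $v$ that steers the Dirichlet problem for
$w_t-\Delta w=cw+b\cdot\nabla w+v\chi_\omega$ from $w_0$ to $0$ on $I$, with
$\|v\|_\infty\le C(\Omega,\omega,|I|,L)\|w_0\|_{L^2(\Omega)}$
\cite[Theorem 3.1]{DFGZ}.
\item[(K4)] For each nonempty open set $\omega_0\Subset\omega$ there is
$\eta\in C^2(\overline\Omega)$ with $\eta>0$ in $\Omega$, $\eta=0$ on
$\Gamma$ and $\nabla\eta\ne0$ in $\overline\Omega\setminus\omega_0$
\cite[Ch.~I, Lemma 1.1]{FI}.
\end{itemize}

The next two lemmas are of a standard, local nature.

\begin{lemma}\label{L1}
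{\rm(a)} For each $M>0$ there are $\tau_0,C>0$ with the following property.
If $\|z_0\|_{H^1_0(\Omega)}+\|z_0\|_{L^\infty(\Omega)}\le M$ and
$|I|\le\tau_0$, there is a trajectory on $I$ starting from $z_0$ with
$\|z\|_\infty\le M+1$ and $\|z_t\|_2\le C$.

{\rm(b)} Every trajectory on $[t_0,t_1]$ satisfies $\|z\|_{[t,t_1]}<\infty$
for $t_0<t<t_1$.
\end{lemma}

\begin{proof}
(a) Let $F_j$ be obtained from $F$ by projecting $z$ onto $[-M-1,M+1]$ and
$\xi$ onto the ball of radius $j$. It is globally Lipschitz, so the problem
with nonlinearity $F_j$ and $v=0$ has a solution $z_j\in W^{2,1}_{2,0}$.
Since $|F_j|\le C_M+C_{M,j}|\xi|$, the maximum principle gives
$|z_j|\le M+C_M\tau_0\le M+1$ for small $\tau_0$. Also
$|F_j|\le C(1+|\xi|^{3/2})$ uniformly in $j$, so (K1) yields
\[
\|z_j\|_{W^{2,1}_{2,0}}\le C\big(1+\|\nabla z_j\|_4^{3/2}\big)
\le C\big(1+\|z_j\|_{W^{2,1}_{2,0}}^{3/4}\big).
\]
Thus $z_j$ is bounded in $W^{2,1}_{2,0}$, and a subsequence converges to the
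required trajectory.

(b) Let $\sigma=1/(n+2)$. We have
$|z_t-\Delta z|\le C(1+|\nabla z|^{1+\sigma})$, and $\nabla z\in L^4$ by
(K1). Suppose that $\nabla z\in L^p$ away from $t_0$, with $4\le p<\infty$.
Then (K2), applied after a cutoff in time, gives the same property for the
exponent $p^*$ defined by $1/p^*=\max\{1/p-\sigma/2,0\}$. After finitely many
steps $p^*=\infty$.
\end{proof}

\begin{lemma}\label{L2}
Given $I=[t_0,t_1]$ and $M>0$, there is $\epsilon>0$ with the following
property. If $z^0,z^1$ are trajectories on $I$ with $\|z^1\|_I\le M$ and
$\|z^0-z^1\|_I\le\epsilon$, then some trajectory on $I$ goes from $z^0(t_0)$
to $z^1(t_1)$.
\end{lemma}

\begin{proof}
Put $w^0=z^0-z^1$ and
\[
H(w,\xi)=\vartheta(|w|+|\xi|)\,
\big[F(z^1+w,\nabla z^1+\xi)-F(z^1,\nabla z^1)\big].
\]
Then $|H(w,\xi)|\le L|(w,\xi)|$, with $L$ depending only on $F$ and $M$.
For $j\ge1$ and $\hat w\in L^2(I;H^1_0(\Omega))$, define
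\[
(c,b)=\frac{H(\hat w,\nabla\hat w)}{\hat w^2+|\nabla\hat w|^2+1/j}\,
(\hat w,\nabla\hat w).
\]
These coefficients are bounded by $L$ and depend continuously on $\hat w$
for the convergence in measure. Associate with $\hat w$ the set of solutions
of $w_t-\Delta w=cw+b\cdot\nabla w+v\chi_\omega$ such that
$w(t_0)=w^0(t_0)$, $w(t_1)=0$ and $\|v\|_\infty\le C_0\epsilon$.

By (K3), these sets are nonempty for a suitable $C_0$ independent of
$\hat w$, $j$ and $\epsilon$. They are convex, they lie in a fixed bounded
subset of $W^{2,1}_{2,0}$, and the map has a closed graph. By (K1) and
Kakutani's theorem there is a fixed point $w_j$. For it,
$cw_j+b\cdot\nabla w_j$ differs from $H(w_j,\nabla w_j)$ by at most
$L/\sqrt j$. A subsequence therefore converges to a solution of
\[
w_t-\Delta w=H(w,\nabla w)+v\chi_\omega,\qquad
w(t_0)=w^0(t_0),\quad w(t_1)=0,\quad \|v\|_\infty\le C_0\epsilon .
\]
The function $\tilde w=w-w^0$ vanishes at $t_0$ and satisfies
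$|\tilde w_t-\Delta\tilde w|\le L(|\tilde w|+|\nabla\tilde w|)+C\epsilon$.
The energy estimate bounds $|\tilde w|+|\nabla\tilde w|$ by $C\epsilon$ in
$L^2$, and then (K2) gives such a bound in $L^\infty$. For small $\epsilon$
we get $|w|+|\nabla w|\le1/2$, so $z^1+w$ is the required trajectory.
\end{proof}

\begin{theorem}\label{T2}
Assume {\bf(F)} and let $z_0\in H^1_0(\Omega)\cap L^\infty(\Omega)$.

{\rm(i)} If $z^1$ is a trajectory of (\ref{E4}) on $[t_0,t_1]\subset[0,T]$,
there is a trajectory $z$ on this interval with $z(t_0)=z_0$ and
$z(t_1)=z^1(t_1)$.

{\rm(ii)} If $z_d\in H^1_0(\Omega)\cap L^\infty(\Omega)$, there is a sequence
of trajectories on $[0,T]$ starting from $z_0$ whose final states are bounded
in $L^\infty(\Omega)$ and converge to $z_d$ in $L^2(\Omega)$.
\end{theorem}

\begin{proof}
As in \cite{FCZ}, (ii) follows from (i). For small $\tau$, Lemma \ref{L1}(a)
gives a trajectory $z^1$ on $[T-\tau,T]$, bounded independently of $\tau$,
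with $\|z^1(T)-z_d\|_{L^2(\Omega)}\le C\sqrt\tau$. By (i) we can go from
$z_0$ to $0$ on $[0,T-\tau]$, and from $0$ to $z^1(T)$ on $[T-\tau,T]$.
We now prove (i) in six steps.

\medskip\noindent\emph{Step 1. Reduction.}
Let $z^0$ be a trajectory starting from $z_0$ at time $t_0$, given by Lemma
\ref{L1}(a). By Lemma \ref{L1}(b), there is a subinterval $J$ on which both
$\|z^0\|_J$ and $\|z^1\|_J$ are finite. It is enough to pass from $z^0$ to
$z^1$ within $J$. After a translation in time, $J=[0,5\tau]$. We write
$Q=\Omega\times J$.

Let $\theta(t)$ be smooth, equal to $0$ for $t\le2\tau$ and to $1$ for
$t\ge3\tau$. The function $\bar z=(1-\theta)z^0+\theta z^1$ satisfies
\[
\bar z_t-\Delta\bar z=F(\bar z,\nabla\bar z)+\bar v\chi_\omega+E,
\]
where $\bar v$ and $E$ are bounded and $E=0$ for $t\notin[2\tau,3\tau]$. Set
$\tilde F(w,\xi)=F(\bar z+w,\nabla\bar z+\xi)-F(\bar z,\nabla\bar z)$.
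For every $\epsilon>0$ we shall find a bounded $w\in W^{2,1}_{2,0}(Q)$ and a
bounded $v$ such that
\begin{equation}\label{E10}
w_t-\Delta w=\tilde F(w,\nabla w)-E+v\chi_\omega,\qquad
\|w\|_{[0,\tau]}+\|w\|_{[4\tau,5\tau]}\le\epsilon .
\end{equation}
This suffices. Indeed, $\bar z+w$ is then a trajectory, and for small
$\epsilon$ Lemma \ref{L2} lets us pass from $z^0$ to $\bar z+w$ on
$[0,\tau]$, and from $\bar z+w$ to $z^1$ on $[4\tau,5\tau]$.

Multiplying $\beta$ and $\gamma$ by a cutoff function of $l$ and enlarging
$K$, we may assume that they vanish for $l\le2$. We claim that, with
$\Lambda=\Lambda(w,\xi)$,
\begin{equation}\label{E11}
\big|\tilde F(w,\xi)-\beta(\ell(w))\cdot\xi-\gamma(\ell(w))w\big|
\le C\big(\Lambda^{1/2}|\xi|+\Lambda^{3/2}|w|\big).
\end{equation}
For $|w|+|\xi|\le1$ this follows from the local Lipschitz property.
Otherwise, note that the shift by the bounded pair $(\bar z,\nabla\bar z)$
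changes $\ell$ and $\Lambda$ by bounded amounts. So (\ref{E6}) and
(\ref{E7}) give (\ref{E11}) with an extra term $C\Lambda^2$, and
$\Lambda^2\le C(|w|+|\xi|)$ in this range.

\medskip\noindent\emph{Step 2. The weight and the frozen operator.}
Take $\omega_0$ and $\eta$ as in (K4), and put $g=\nabla\eta$. Let
$\kappa:J\to[0,1]$ be smooth, equal to $0$ on $[2\tau,3\tau]$ and to $1$
outside $(\tau,4\tau)$. Define
\[
\rho(x)=se^{\lambda\eta(x)},\qquad
W(x,t)=\rho(x)-2\kappa(t)\max_{\overline\Omega}\rho,\qquad
\ell_0=\ell(e^W).
\]
From now on $\lambda$ is large, and $s$ is large depending on $\lambda$. The
constants $C$, and those in $O(\cdot)$, are independent of $\lambda$ and $s$.
The constants $C_\lambda$ are independent of $s$. We have
$s\le\rho\le C_\lambda s$ and
\begin{equation}\label{E12}
W\le\rho,\qquad W\ge s\ \mbox{ for }t\in[2\tau,3\tau],\qquad
W\le-s\ \mbox{ for }t\notin(\tau,4\tau).
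\end{equation}
Moreover $\ell_0\le2\rho$, $|\nabla\ell_0|\le C\lambda\rho$ and
$|\partial_t\ell_0|\le|W_t|\le C_\lambda\rho$.

The frozen coefficients are $B=\beta(x,t,\ell_0)$ and
$G=\gamma(x,t,\ell_0)$. They are $C^1$ and vanish for $t\notin(\tau,4\tau)$.
By (\ref{E6}),
\[
|B|\le C\rho,\quad|\nabla B|\le C\lambda\rho,\quad
|G|\le C\rho^2,\quad|\nabla G|\le C\lambda\rho^2,\quad
\rho|B_t|+|G_t|\le C_\lambda\rho^2 .
\]
Put $X=2\nabla\rho+B$ and $V=|\nabla\rho|^2+B\cdot\nabla\rho+G$. Then
$|V_t|\le C_\lambda\rho^2$, and
\begin{equation}\label{E13}
\begin{aligned}
X&=2\lambda\rho g+O(\rho),&
DX&=2\lambda^2\rho\,g\otimes g+O(\lambda\rho),\\
V&=\lambda^2\rho^2|g|^2+O(\lambda\rho^2),\quad&
\nabla V&=2\lambda^3\rho^2|g|^2g+O(\lambda^2\rho^2),
\end{aligned}
\end{equation}
where $DX$ is the Jacobian matrix in $x$. The conjugated operator and its
formal adjoint are
\begin{align*}
P\zeta&:=e^{-W}(\partial_t-\Delta-B\cdot\nabla-G)(e^W\zeta)
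=\zeta_t-\Delta\zeta-X\cdot\nabla\zeta-V\zeta+(W_t-\Delta\rho)\zeta,\\
P^*q&=-q_t-\Delta q+X\cdot\nabla q-Vq+dq,
\end{align*}
with $d=\dv X+W_t-\Delta\rho$, so that $|d|\le C_\lambda\rho$.

Since (\ref{E10}) prescribes neither an initial nor a final value, we may
work in the space of time-periodic functions
\[
\mathcal P=\{q\in W^{2,1}_{2,0}(Q):\ q(0)=q(5\tau)\}.
\]
On this space, $\|q_t\pm\Delta q\|_2^2=\|q_t\|_2^2+\|\Delta q\|_2^2$.

\medskip\noindent\emph{Step 3. A Carleman estimate.}
For $q,\psi\in\mathcal P$ and $D\subset\Omega$, let
\[
\mathcal I(D)=\iint_{D\times J}\big(\lambda^2\rho|\nabla q|^2
+\lambda^4\rho^3q^2\big),\qquad
\mathfrak b(q,\psi)=\iint_Q\big(P^*q\,P^*\psi
+\lambda^4\rho^3q\psi\chi_\omega\big).
\]
We claim that
\begin{equation}\label{E14}
\mathcal I(\Omega)\le C\,\mathfrak b(q,q).
\end{equation}
We follow the scheme of \cite{FI}, but keep $B$ and $G$ in the principal
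part. Let $\mu=2\lambda^2\rho|g|^2$ and
\[
Sq=-\Delta q-Vq,\qquad Aq=-q_t+X\cdot\nabla q+\mu q,
\]
so that $Sq+Aq=P^*q+(\mu-d)q$. Both $q$ and $V$ take equal values at the two
ends of $J$. Integration by parts therefore gives
\begin{align*}
\iint_Q Sq\,Aq={}&\iint_Q\Big[DX\,\nabla q\cdot\nabla q
+\big(\mu-\tfrac12\dv X\big)|\nabla q|^2+q\,\nabla\mu\cdot\nabla q\Big]\\
&+\iint_Q\Big[\tfrac12\dv(VX)-\mu V-\tfrac12V_t\Big]q^2
-\frac12\iint_{\Gamma\times J}(X\cdot\nu)\,|\partial_\nu q|^2,
\end{align*}
where $\nu$ is the outer normal. On $\Gamma$ we have $g=-|g|\nu\neq0$, so
$X\cdot\nu\le0$ for large $\lambda$. By (\ref{E13}),
$DX\,\nabla q\cdot\nabla q\ge-C\lambda\rho|\nabla q|^2$ and
\[
\mu-\tfrac12\dv X=\lambda^2\rho|g|^2+O(\lambda\rho),\qquad
\tfrac12\dv(VX)-\mu V=(3-2)\lambda^4\rho^3|g|^4+O(\lambda^3\rho^3).
\]
Also $|q\,\nabla\mu\cdot\nabla q|+|V_t|q^2\le\rho|\nabla q|^2
+C_\lambda\rho^2q^2$. Hence, for large $s$,
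\[
\iint_Q Sq\,Aq\ge\iint_Q\Big[(\lambda^2|g|^2-C\lambda)\rho|\nabla q|^2
+(\lambda^4|g|^4-C\lambda^3)\rho^3q^2\Big].
\]
Since $|g|$ has a positive lower bound outside $\omega_0$, expanding
$\|Sq+Aq\|_2^2$ gives
\begin{equation}\label{E15}
\|Sq\|_2^2+\mathcal I(\Omega)\le
C\|P^*q\|_2^2+C_\lambda\|\rho q\|_2^2+C\,\mathcal I(\omega_0).
\end{equation}
The term $C_\lambda\|\rho q\|_2^2$ is absorbed by $\mathcal I(\Omega)$ for
large $s$. Finally, take $\psi_0\in C_c^\infty(\omega)$ equal to $1$ on
$\omega_0$, multiply the identity $-\Delta q=Sq+Vq$ by
$\lambda^2\rho\psi_0^2q$, and integrate. Young's inequality and $s\le\rho$
give
\[
\iint_Q\lambda^2\rho\psi_0^2|\nabla q|^2\le
s^{-1}\|Sq\|_2^2+C\iint_Q\lambda^4\rho^3q^2\chi_\omega .
\]
Together with (\ref{E15}), this proves (\ref{E14}).

\medskip\noindent\emph{Step 4. The linear problem.}
For $R\in L^2(Q)$ write $[R]=\|\rho^{-3/2}R\|_2$. We construct a bounded
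linear map $R\mapsto(\zeta,q)\in\mathcal P\times\mathcal P$ such that
\begin{equation}\label{E16}
P\zeta=R-\lambda^4\rho^3q\chi_\omega,\qquad P^*q=\zeta,
\end{equation}
\begin{equation}\label{E17}
\lambda\|\zeta\|_2+\|\rho^{-1}\nabla\zeta\|_2\le\frac C\lambda[R],\qquad
\|q\|_2+\|\nabla q\|_2\le C[R],\qquad
\|\Delta\zeta\|_2\le C_\lambda s^2[R].
\end{equation}

For fixed $\lambda$ and $s$, (\ref{E14}) shows that $\mathfrak b(q,q)$
controls $\|q\|_2^2$ and $\|\nabla q\|_2^2$, and hence also
$\|q_t+\Delta q\|_2^2$. So $\mathfrak b$ is coercive on $\mathcal P$, and
there is a unique $q\in\mathcal P$ with $\mathfrak b(q,\psi)=\iint_QR\psi$
for all $\psi\in\mathcal P$. Taking $\psi=q$ and using (\ref{E14}), we get
\[
\mathfrak b(q,q)^{1/2}\le C\lambda^{-2}[R].
\]
Set $\zeta=P^*q$. The bounds for $\|\zeta\|_2$, $\|q\|_2$ and
$\|\nabla q\|_2$ in (\ref{E17}) follow.

The variational identity says that $\zeta$ is a periodic solution, by
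transposition, of
\[
\zeta_t-\Delta\zeta=\dv(X\zeta)+(V-d)\zeta+R-\lambda^4\rho^3q\chi_\omega .
\]
The right-hand side belongs to $L^2(J;H^{-1}(\Omega))$. Expansion in Fourier
series in $t$ and in Dirichlet eigenfunctions gives
$\zeta\in L^2(J;H^1_0(\Omega))$. The right-hand side then belongs to
$L^2(Q)$, so $\zeta\in\mathcal P$ and (\ref{E16}) holds.

Multiply the first equation in (\ref{E16}) by $\rho^{-2}\zeta$ and integrate.
The time derivative contributes nothing, and we obtain
\[
\|\rho^{-1}\nabla\zeta\|_2^2\le
C\lambda\|\zeta\|_2\|\rho^{-1}\nabla\zeta\|_2+C\lambda^2\|\zeta\|_2^2
+\big([R]+\lambda^2\mathfrak b(q,q)^{1/2}\big)\|\zeta\|_2 .
\]
This gives the bound for $\rho^{-1}\nabla\zeta$. The equation now yields
$\|\zeta_t-\Delta\zeta\|_2\le C_\lambda s^2[R]$, which completes
(\ref{E17}).

\medskip\noindent\emph{Step 5. A fixed point.}
For $\zeta\in L^2(J;H^1_0(\Omega))$ put $w=e^W\zeta$ and
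\[
N(\zeta)=\vartheta(|\zeta|+|\nabla\zeta|)\,e^{-W}
\big[\tilde F(w,\nabla w)-B\cdot\nabla w-Gw\big].
\]
This is a bounded Carath\'eodory function of $(\zeta,\nabla\zeta)$, so $N$ is
continuous from $L^2(J;H^1_0(\Omega))$ into $L^2(Q)$.

Consider a point where $|\zeta|+|\nabla\zeta|\le1$. There
$e^{-W}|\nabla w|\le|\nabla\zeta|+C\lambda\rho|\zeta|$, and thus
$\Lambda(w,\nabla w)\le2\rho$ for large $s$. Furthermore,
\[
0\le\ell_0-\ell(w)=\log\frac{e+e^W}{e+e^W|\zeta|}
\le\min\Big\{\log\frac1{|\zeta|},\,2\rho\Big\}.
\]
By (\ref{E6}), $|\beta(\ell(w))-B|\le C(\ell_0-\ell(w))$ and
$|\gamma(\ell(w))-G|\le C\rho(\ell_0-\ell(w))$. Let
\[
\delta=e^{-\sqrt s},\qquad \mathcal Z=\{(x,t)\in Q:\ |\zeta|<\delta\}.
\]
Outside $\mathcal Z$ we have $\ell_0-\ell(w)\le\rho^{1/2}$. Combining these
facts with (\ref{E11}), we find that almost everywhere in $Q$
\begin{equation}\label{E18}
|N(\zeta)|\le C\big(\rho^{1/2}+\rho\,\chi_{\mathcal Z}\big)
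\big(|\nabla\zeta|+\lambda\rho|\zeta|\big).
\end{equation}

On $\mathcal Z$ the coefficient of $|\nabla\zeta|$ is too large to be
absorbed by the first estimate in (\ref{E17}). However, this set carries very
little energy. If $\zeta\in\mathcal P$ and
$\zeta_\delta=\max\{-\delta,\min\{\zeta,\delta\}\}$, then
\begin{equation}\label{E19}
\iint_{\mathcal Z}|\nabla\zeta|^2=-\iint_Q\zeta_\delta\,\Delta\zeta
\le C\delta\,\|\Delta\zeta\|_2 .
\end{equation}

Define $\mathcal T(R)=N(\zeta)-e^{-W}E$, where $\zeta$ is associated with $R$
by Step 4. By (K1), $\mathcal T$ is continuous and compact on $L^2(Q)$. From
(\ref{E12}) and (\ref{E17})--(\ref{E19}),
\begin{align*}
[\mathcal T(R)]&\le C\big(\|\rho^{-1}\nabla\zeta\|_2+\lambda\|\zeta\|_2\big)
+C\|\chi_{\mathcal Z}\nabla\zeta\|_2+C_\lambda s\delta+Ce^{-s}\\
&\le\frac{C_1}\lambda[R]+C_\lambda s\big(\sqrt{\delta[R]}+\delta\big),
\end{align*}
with $C_1$ independent of $\lambda$ and $s$. We now fix a large
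$\lambda\ge2C_1$. If $[R]\le\delta^{1/2}$ and $s$ is large, then
\[
[\mathcal T(R)]\le\tfrac12\delta^{1/2}+C_\lambda s\,\delta^{3/4}
\le\delta^{1/2}.
\]
By Schauder's theorem, for every large $s$ there is $R=\mathcal T(R)$ with
$[R]\le\delta^{1/2}$.

\medskip\noindent\emph{Step 6. Removal of the truncation.}
Let $(\zeta,q)$ correspond to this fixed point, and let
$U=|\zeta|+|\nabla\zeta|+|q|+|\nabla q|$. By (\ref{E16})--(\ref{E18}),
\[
\|U\|_2\le C_\lambda s\,\delta^{1/2},\qquad
|\zeta_t-\Delta\zeta|+|q_t+\Delta q|\le C_\lambda(s^3U+e^{-s}).
\]
Extend $\zeta$ and $q$ periodically in time, and multiply them by a fixed
smooth function of $t$ with compact support that equals $1$ on $J$. Then
(K2), with time reversed in the case of $q$, gives
\[
\|U\|_{p^*}\le C_\lambda\big(s^3\|U\|_p+e^{-s}\big).
\]
After $n+2$ steps we arrive at
\[
\|U\|_\infty\le C_\lambda s^{3n+7}e^{-\sqrt s/2}\le\frac12
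\qquad\mbox{for large }s .
\]
Hence $\vartheta(|\zeta|+|\nabla\zeta|)=1$, and the bounded function
$w=e^W\zeta$ solves the equation in (\ref{E10}) with the bounded control
$v=-\lambda^4\rho^3e^Wq$.

For $t\notin(\tau,4\tau)$ we have $E=0$ and $W\le-s$. There,
$|w|+|\nabla w|+|v|\le C_\lambda s^3e^{-s}$, and the equation gives a bound
of the same form for $|w_t-\Delta w|$. So (\ref{E10}) holds when $s$ is large
enough.
\end{proof}

Condition {\bf(F)} with $\beta=0$ and $\gamma=0$ covers the locally Lipschitz
nonlinearities bounded by any multiple of (\ref{E2}). It also holds for
$Kz\log^p(2+|z|)$ with $1<p\le2$, and for the new case
\[
F=\log(e+|z|)\,b(x,t)\cdot\nabla z+c(x,t)\,z\log^2(e+|z|),
\]
with $b,c\in C^1(\overline{Q_T})$ of any size.

\section{Lower order terms}

Since the method does not need an exact linearization, it also applies when
the equation in (\ref{E1}) is replaced by
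\begin{equation}\label{E20}
y_t-\Delta y=a\,|y|^{m-1}y\,|\nabla y|^2+c\,|y|^{p-1}y
+|y|^k\,b\cdot\nabla y+h(x,t,y,\nabla y)+u\chi_\omega .
\end{equation}
Here $m>0$, and the scalar $c$ and the vector field $b$ belong to
$C^1(\overline{Q_T})$. The function $h$ is continuous, locally Lipschitz in
its last two arguments uniformly in $(x,t)$, and satisfies
\[
|h(x,t,y,\xi)|\le K(1+|y|)^{(m+1)/2}(|y|+|\xi|).
\]
Solutions and controllability are defined as for (\ref{E1}).

\begin{theorem}\label{T3}
If $1\le p\le m+2$ and $1\le k\le m+1$, the conclusions of Theorem \ref{T1}
hold for (\ref{E20}).
\end{theorem}

\begin{proof}
The transformation of Section 2, with $\phi(y)=|y|^{m-1}y$, leads to
(\ref{E4}). The nonlinearity is the sum of (\ref{E5}) and
\begin{equation}\label{E21}
c\,\varphi'|y|^{p-1}y+|y|^k\,b\cdot(\xi-\varphi_1\nabla a)
+\varphi'\,h\Big(x,t,y,\frac{\xi-\varphi_1\nabla a}{\varphi'}\Big),
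\qquad y=\varphi^{-1}(x,t,z).
\end{equation}
This function has the regularity required in {\bf(F)} and vanishes at
$(z,\xi)=(0,0)$. For bounded $z$ it grows at most linearly in $\xi$. It
remains to check (\ref{E7}) for large $|z|$.

Let $Y(x,t,l)=((m+1)l/a)^{1/(m+1)}$. Since $\Phi(y)=|y|^{m+1}/(m+1)$,
(\ref{E8}) gives $|y|=Y(x,t,\ell)(1+O(\ell^{-1/2}))$. For large positive $y$,
an integration by parts shows that
\[
z=\frac{e^{a\Phi(y)}}{ay^m}+O(1)
+\frac ma\int_1^y\frac{e^{a\Phi(r)}}{r^{m+1}}\,dr .
\]
Splitting the last integral at $y/2$, we see that it is $O(z/\ell)$. As
$\varphi$ is odd in $r$, it follows that
$\varphi'=a|y|^{m-1}y\,z\,(1+O(\ell^{-1}))$ for $|z|\to\infty$.

The last term in (\ref{E21}) is therefore
$O(\ell^{1/2}|\xi|+\ell^{3/2}|z|)$. Up to an error of the same size, the sum
of the other two is
\[
Y^k\,b\cdot\xi+\Big(acY^{m+p}-\ell\,Y^k\,\frac{b\cdot\nabla a}{a}\Big)z,
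\qquad Y=Y(x,t,\ell(z)).
\]
These coefficients satisfy (\ref{E6}), because $k\le m+1$ and
$m+p\le2(m+1)$. Adding them to (\ref{E9}) we obtain {\bf(F)}, and the last
part of the proof of Theorem \ref{T1} applies without change.
\end{proof}

For example, the equation
\[
y_t-\Delta y+y\,y_{x_1}\pm y^3=\varepsilon\,y|\nabla y|^2+u\chi_\omega
\]
has all these controllability properties, in any time and any dimension,
however small $\varepsilon>0$ is.

\section{Lack of controllability}

Finally, we examine how far the hypotheses are needed. We use two known
mechanisms: the waiting time caused by a one-sided bound on the state (see
\cite{PZ,LTZ}), and comparison with barriers that blow up (see \cite{AT}).

\begin{theorem}\label{T4}
Assume that $\omega$ is not dense in $\Omega$.

{\rm(a)} Suppose that $a\equiv1$ and {\bf(H1)} fails, or that $\phi$ is a
nonzero polynomial with even degree or with negative leading coefficient.
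Then (\ref{E1}) is not approximately controllable at any time $T$. It is not
null controllable for $T<T_0$, where $T_0\in(0,+\infty]$ depends only on
$\Omega,\omega,\phi,a_0,a_1$. For polynomials of even degree, $T_0=+\infty$.

{\rm(b)} If $p>m+2$, $c=-1$, $b=0$ and $h=0$, then (\ref{E20}) is not
approximately controllable at any time.

{\rm(c)} Let $\Omega=(-1,1)$, $\omega=(0,1)$ and $a=1+\varepsilon x$, with
$0<\varepsilon<1$. There is $\phi\in C^\infty(\mathbb R)$, depending on
$\varepsilon$, such that $\Phi\ge0$ and (\ref{E1}) is neither approximately
controllable at any time nor null controllable at small times.
\end{theorem}

\begin{proof}
Fix a ball $D\Subset\Omega\setminus\overline\omega$. Let $\mu_1$ be its first
Dirichlet eigenvalue, and $e_1$ the positive eigenfunction with $\max e_1=1$.

(a) Put $\psi=\min\{a_0\phi,a_1\phi\}$, taking $a_0=a_1=1$ if $a\equiv1$. If
necessary, we first replace $y$ by $-y$ and $\phi(r)$ by $-\phi(-r)$. In this
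way we can assume that
\begin{equation}\label{E22}
Z(r)=\int_{-\infty}^r\exp\Big(\int_0^\sigma\psi\Big)d\sigma<\infty .
\end{equation}
In the polynomial case this is achieved by making $\phi$, and hence $\psi$,
larger than a positive constant near $-\infty$.

Let $y_0$ be equal to a constant $r>0$ on $D$. For any control, $Z(y)$ is
nonnegative and
\[
\partial_tZ(y)-\Delta Z(y)=Z'(y)\big(a\phi(y)-\psi(y)\big)|\nabla y|^2\ge0
\qquad\mbox{in }D\times(0,T).
\]
The weak maximum principle gives
\begin{equation}\label{E23}
Z(y(\cdot,T))\ge Z(r)\,e^{-\mu_1T}e_1\qquad\mbox{in }D .
\end{equation}
Thus, on $\{e_1\ge1/2\}$, the final state has a lower bound independent of
the control. This excludes approximate controllability. If $y(\cdot,T)=0$,
then (\ref{E23}) forces $T\ge\mu_1^{-1}\log(Z(r)/Z(0))$. As $r$ is arbitrary,
we can take $T_0=\mu_1^{-1}\log(Z(+\infty)/Z(0))$. For polynomials of even
degree, $Z(+\infty)=+\infty$.

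\smallskip
In (b) and (c) we take $y_0\in C_c^\infty(\Omega)$ with $y_0\le0$. In both
cases $\Phi\ge0$, so the transformation of Section 2 is available. The
transform $z$ of any solution satisfies $|z_t-\Delta z|\le C(1+|\nabla z|)$.
Applying (K2) repeatedly to $z-z(\cdot,0)$, we see that $\nabla z$, and hence
$\nabla y$, is bounded. So $y$ can be compared with the stationary
supersolutions $\bar y$ constructed below, by testing with $(y-\bar y)^+$ and
using Gronwall's lemma. Note that $(y-\bar y)^+$ vanishes near the points
where $\bar y$ blows up.

(b) Write $D=\{\varrho>0\}$, where $\varrho(x)=R_0^2-|x-x_0|^2$. Let
$\alpha=2/(p-m-2)$ and $\bar y=M\varrho^{-\alpha}$, with $M\ge1$. Since
$\alpha p=\alpha(m+2)+2$, for large $M$ we have
\[
\Delta\bar y+a\bar y^{\,m}|\nabla\bar y|^2\le CM^{m+2}\varrho^{-\alpha p}
\le\bar y^{\,p}\qquad\mbox{in }D .
\]
Moreover $\inf\bar y>0$, so the nonlinearity is Lipschitz in the range of
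values that enters the comparison. Hence $y\le\bar y$ in $D\times(0,T)$ for
every control, and the final states are not dense.

(c) Let $I_j=[-\frac1{2j-1},-\frac1{2j}]$ for $j\ge1$. Take a nonnegative
$\Psi\in C^\infty([-1,0))$ that vanishes on every $I_j$, and define $\bar y$
by
\[
\bar y(-1)=0,\qquad
\bar y'(x)=\exp\Big(-a(x)\Psi(x)+\varepsilon\int_{-1}^x\Psi\Big).
\]
By giving $\Psi$ enough mass in the gap before $I_j$, we ensure that
$\int_{I_j}\bar y'\ge1$ for all $j\ge2$. Then $\bar y$ is a smooth
diffeomorphism from $[-1,0)$ onto $[0,+\infty)$.

Set $\Phi=\Psi\circ\bar y^{-1}$ on $[0,+\infty)$, $\Phi=0$ on $(-\infty,0)$,
and $\phi=\Phi'$. The function $\Phi$ is smooth and nonnegative, and
\[
-\bar y''=a\Psi'\bar y'=a\,\phi(\bar y)\,(\bar y')^2 .
\]
So $\bar y$ is a stationary solution, and $y\le\bar y$ in
$(-1,0)\times(0,T)$ for every control. This excludes approximate
controllability.

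Finally, choose $y_0=-1$ on $D$ and put $M=\sup_D\bar y$. Then $-y\ge-M$ in
$D\times(0,T)$. The argument of (a) applies to $-y$, with the lower limit
$-\infty$ in (\ref{E22}) replaced by $-M$. It shows that $y(\cdot,T)=0$ is
impossible for small $T$.
\end{proof}

When $\omega$ is not dense, Theorems \ref{T1} and \ref{T4} give two complete
classifications. For $a\equiv1$, condition {\bf(H1)} is equivalent to
approximate controllability at any given time, and also to null
controllability at all times. For arbitrary $a$ and a nonzero polynomial
$\phi$, problem (\ref{E1}) is approximately controllable if and only if
$\phi$ has odd degree and positive leading coefficient. In addition, the
exponent $m+2$ in Theorem \ref{T3} cannot be increased, and {\bf(H2)} cannot
be replaced by (\ref{E3}) in Theorem \ref{T1}.

\end{document}
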